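\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\no}[1]{\overline{#1}}
\def\prev{\mathbb{P}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\title{How Many Assessments Determine a Conjunction of\\ Logically Independent Conditional Events?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gilio and Sanfilippo define the conjunction of $n$ conditional events by a progressive procedure, in which one prevision is assessed for each of the $2^n-1$ nonempty subfamilies. We prove that, for $n\geq 2$ logically independent conditional events on a finite space, this number cannot be lowered. For every strictly positive probability, any $2^n-2$ of its conditional previsions leave the prevision of the conjunction undetermined. Moreover, a deterministic procedure which asks for $2^n-2$ conditional previsions, each chosen in the light of the earlier answers, cannot guarantee an approximation within any finite factor. We then consider additive error. For large $n$ and $2^{-n}\leq\eps\leq\eps_0<1$, the smallest fixed family of conditional previsions which always confines the conjunction to an interval of length $\eps$ has $2^{\Theta(\sqrt{n\log(1/\eps)})}$ members. In particular, in the worst case a fixed family of size $2^{o(\sqrt n)}$ improves the Fr\'echet-Hoeffding bounds only by $o(1)$. Finally, we show that no deterministic procedure guarantees error $\eps$ with a number of questions polynomial in $n$ and $1/\eps$.
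\end{abstract}

\section{Introduction}
In three-valued approaches to conditionals the conjunction of conditional events is again a conditional event. This is the case for the quasi conjunction of Adams (\cite{adams75}), which is therefore evaluated by a single conditional probability. A different line of work (see, e.g., \cite{vF76,McGe89,Kauf09}) keeps the usual laws of probability and allows a compound to take intermediate values. In the setting of coherence, Gilio and Sanfilippo (\cite{GiSa19}) define the conjunction $\C_n$ of $n$ conditional events as a conditional random quantity whose values include the previsions of all the shorter conjunctions. They show that it obeys the Fr\'echet-Hoeffding bounds and that it characterizes p-entailment. Their construction is progressive, and it reaches the prevision $\prev(\C_n)$ after $2^n-1$ assessments.

Later work has described, under logical independence, the coherent assessments on all the $2^n-1$ conjunctions (\cite{GiSa20}). It has also shown that the Fr\'echet-Hoeffding bounds are sharp when only the $n$ probabilities of the conjuncts are known (\cite{GiSa21}), and it has related the construction to Boolean algebras of conditionals (\cite{FGGS23}). Thus $n$ particular assessments give just the Fr\'echet-Hoeffding interval, while $2^n-1$ particular assessments give the exact value. We know of no result on what other assessments, possibly far fewer than $2^n-1$, can achieve.

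Here we allow assessments on arbitrary conditional random quantities, and we assume logical independence throughout. Our main result is that the progressive procedure is exactly optimal. With one assessment fewer, $\prev(\C_n)$ is not determined at any strictly positive probability (Theorem~\ref{THM:EXACT}), and no deterministic procedure can guarantee even its order of magnitude (Theorem~\ref{THM:SEQ}). We also find, up to a constant in the exponent, how many assessments must be fixed in advance in order to guarantee a given additive precision (Theorem~\ref{THM:FIXED}). When the assessments may depend on the probability, we prove a weaker but still superpolynomial bound (Theorem~\ref{THM:ADD}).

Our question is close to the elicitation complexity of statistical properties (\cite{LPS08,FrKa21}). It is known there that strict concavity forces high complexity, and Theorem~\ref{THM:EXACT} applies this principle to a suitable slice of the simplex. That argument is local, and Theorem~\ref{THM:SEQ} requires a different one. Theorem~\ref{THM:FIXED} is obtained by reduction to known results on approximate inclusion-exclusion (\cite{LiNi90,KLS96,BCWZ99}) and on the approximate rank of the disjointness matrix (\cite{Razb03,KlSh10,Sher11}). In those results on inclusion-exclusion the data are restricted to short intersections, since otherwise one probability would give the answer. For conditional events the obstruction persists with no restriction on the data.

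Section~\ref{SEC:PREL} fixes the notation and states the results which we quote. Section~\ref{SEC:EXACT} deals with the exact determination of $\prev(\C_n)$. Section~\ref{SEC:SEQ} examines sequential procedures, with an application to iterated conditioning. Section~\ref{SEC:FIXED} concerns fixed families and the Fr\'echet-Hoeffding bounds, and Section~\ref{SEC:ADD} the additive error of sequential procedures. Section~\ref{SEC:CONC} summarizes the results and says what remains open. The longer proofs are collected in Appendix~\ref{SEC:APP}.

\section{Preliminary Notions}\label{SEC:PREL}
Let $\Omega$ be a finite set of elementary cases. Events are subsets of $\Omega$ and are identified with their indicators; random quantities are real functions on $\Omega$. We set $J_n=\{1,\ldots,n\}$. In the whole paper $n\geq2$ and the events $E_1,\ldots,E_n,H_1,\ldots,H_n$ are logically independent. The set $\Omega$ may be finer than the partition which they generate, so that auxiliary events are allowed.

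The conditional event $E_i|H_i$ is true on $E_iH_i$, false on $\no{E}_iH_i$, and void on $\no{H}_i$. For disjoint $F,V\subseteq J_n$ we fix a case $\omega(F,V)$ in which $E_i|H_i$ is false for $i\in F$, void for $i\in V$, and true for the other indices. It exists by logical independence. Its indicator is denoted by $\one_{F,V}$.

\subsection{Coherence and conjunction}
Consider an assessment $\prev(X_j|K_j)=\mu_j$ on a finite family of conditional random quantities, with each $K_j\neq\emptyset$. We use the following form of coherence (\cite[Theorem 1]{GiSa19}): for every nonempty subfamily there is a probability, concentrated on the disjunction of its conditioning events, under which $K_j(X_j-\mu_j)$ has mean zero for each member of the subfamily. As usual, $X_j|K_j$ is given the value $\mu_j$ outside $K_j$.

For $\emptyset\neq S\subseteq J_n$ and $V\subsetneq S$ we set
\[
H_S=\bigvee_{i\in S}H_i,\qquad W_{S,V}=\bigwedge_{i\in V}\no{H}_i\wedge\bigwedge_{i\in S\setminus V}E_iH_i .
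\]
\begin{definition}[{\cite[Section 3]{GiSa19}}]\label{DEF:CONJ}
Let $x_\emptyset=1$. The conjunction of the conditional events $E_i|H_i$, $i\in S$, and its prevision are introduced, by induction on $|S|$, as
\[
\C_S=\Big(\sum_{V\subsetneq S}x_VW_{S,V}\Big)\Big|H_S,\qquad x_S=\prev(\C_S).
\]
We write $\C_n$ for $\C_{J_n}$ and $x_i$ for $x_{\{i\}}=P(E_i|H_i)$.
\end{definition}
Coherence implies the Fr\'echet-Hoeffding bounds (\cite[Theorem 13]{GiSa19})
\begin{equation}\label{EQ:FH}
\max\{x_1+\cdots+x_n-n+1,\,0\}\leq\prev(\C_n)\leq\min\{x_1,\ldots,x_n\}.
\end{equation}
\begin{definition}
Let $\M$ be an assessment on a finite family $\G$ of conditional random quantities. A number $z$ is a \emph{coherent extension} of $\M$ to $\C_n$ if there are values $x_S$, with $x_{J_n}=z$, such that the joint assessment on $\G$ and on all the $\C_S$ is coherent.
\end{definition}

\subsection{Assessments induced by weights}
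A \emph{weight} is a function $m:\Omega\to(0,\infty)$, that is, a strictly positive probability up to normalization. We write $m(X)=\sum_\omega m(\omega)X(\omega)$. A weight \emph{induces} the assessment $\prev(X|K)=m(XK)/m(K)$, which is coherent on every finite family. For the conjunctions it gives
\begin{equation}\label{EQ:REC}
x_S(m)=\sum_{V\subsetneq S}\frac{m(W_{S,V})}{m(H_S)}\,x_V(m)\in[0,1].
\end{equation}
We set $z(m)=x_{J_n}(m)$. By iterating (\ref{EQ:REC}),
\begin{equation}\label{EQ:CHAIN}
z(m)=\sum_{r=1}^n\;\sum_{J_n=S_0\supsetneq S_1\supsetneq\cdots\supsetneq S_r=\emptyset}\;\prod_{j=0}^{r-1}\frac{m(W_{S_j,S_{j+1}})}{m(H_{S_j})}.
\end{equation}
These formulas extend continuously to the nonnegative $m$ such that $m(H_i)>0$ for all $i$. We denote by $\Pi(\G,m)$ the set of coherent extensions to $\C_n$ of the assessment induced by $m$ on $\G$.

\begin{lemma}\label{LEM:SEG}
If the weights $m$ and $m'$ induce the same assessment on $\G$, then $\Pi(\G,m)$ contains the closed interval with endpoints $z(m)$ and $z(m')$.
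\end{lemma}
\begin{proof}
The equations $m(K_j(X_j-\mu_j))=0$ are linear in $m$, so they hold on the segment from $m$ to $m'$. The function $z$ is continuous on this segment.
\end{proof}

\subsection{Two results on approximation}
The next two results are needed only in Section~\ref{SEC:FIXED}. Let $d(t,\delta)$ be the least degree of a real polynomial which differs from $y_1\cdots y_t$ by at most $\delta$ on $\{0,1\}^t$. By symmetrization, it can be taken to be a polynomial in $y_1+\cdots+y_t$.
\begin{theorem}[{\cite{BCWZ99}; see \cite[Theorem 1]{deWo08} and \cite[Section 2.2]{Sher11}}]\label{THM:DEG}
For each fixed $\delta_0<1/2$ one has $d(t,\delta)=\Theta(\sqrt{t\log(1/\delta)})$, uniformly for $2^{-t}\leq\delta\leq\delta_0$.
\end{theorem}
Split $\{1,\ldots,2t\}$ into $t$ pairs. Let $B_t$ be the matrix whose rows are the vectors $u\in\{0,1\}^{2t}$ and whose columns are the couples $(\pi,v)$, where $\pi_i$ is an element of the $i$-th pair and $v\in\{0,1\}^t$. The entry is $-1$ if $u_{\pi_i}\neq v_i$ for every $i$, and $1$ otherwise. This is the pattern matrix of the function $1-2y_1\cdots y_t$.
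\begin{theorem}[{\cite[Theorem 1.4]{Sher11}}]\label{THM:RANK}
Let $0\leq\eps\leq\eps'<1$. A real matrix whose entries are within $\eps$ of those of $B_t$ has rank at least $\big(\frac{\eps'-\eps}{1+\eps}\big)^2\,2^{d(t,\eps'/2)}$.
\end{theorem}

\section{Exact Determination of $\prev(\C_n)$}\label{SEC:EXACT}
In the first result the family $\G$ may be chosen with full knowledge of the weight. Hence it also covers schemes in which the values of the assessed quantities depend on previsions, as in Definition~\ref{DEF:CONJ}.

\begin{theorem}\label{THM:EXACT}
Assume logical independence, and let $m$ be any weight. The least cardinality of a family $\G$ of conditional random quantities such that $\Pi(\G,m)$ is a single point is $2^n-1$.
\end{theorem}
\begin{proof}
Let $\G$ consist of the $2^n-1$ quantities $\C_S$, with the values $x_V(m)$. By induction on $|S|$, every coherent joint assessment has $x_S=x_S(m)$, so the extension is unique.

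Now let $\G=\{X_1|K_1,\ldots,X_q|K_q\}$ with $q\leq2^n-2$, and let $\mu_1,\ldots,\mu_q$ be the induced previsions. We perturb $m$ only on cases in which no conjunct is true:
\[
m_t=m+t\sum_{\emptyset\neq F\subseteq J_n}\delta_F\,\one_{F,J_n\setminus F}.
\]
The conditions $m_t(K_j(X_j-\mu_j))=0$ are $q$ homogeneous linear equations in the $2^n-1$ unknowns $\delta_F$. Fix a nonzero solution. For small $|t|$, the function $m_t$ is a weight which induces the same assessment on $\G$ as $m$.

On $W_{S,V}$ some conjunct is true, so $m_t(W_{S,V})$ does not depend on $t$; it is positive by logical independence. Moreover $m_t(H_S)=h_S+td_S$, where $h_S=m(H_S)$ and $d_S=\sum_{F\cap S\neq\emptyset}\delta_F$. If $U$ is a minimal set with $\delta_U\neq0$, then $d_{J_n}-d_{J_n\setminus U}=\delta_U$. As $d_\emptyset=0$, it follows that $d_S\neq0$ for some nonempty $S$.

Each term of (\ref{EQ:CHAIN}) is now a positive constant times $\prod_S(h_S+td_S)^{-1}$, where $S$ runs over the nonempty members of a chain. Its second derivative at $t=0$ equals its value multiplied by
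\[
\Big(\sum_S d_S/h_S\Big)^2+\sum_S(d_S/h_S)^2 .
\]
This is nonnegative, and it is positive for a chain through a set with $d_S\neq0$. Thus $z(m_t)$ is not constant near $0$, and Lemma~\ref{LEM:SEG} applies.
\end{proof}

\begin{remark}
Some hypothesis on the logical relations is necessary. If $H_1=\cdots=H_n=H$, then $\C_n=(E_1\cdots E_n)|H$ and one assessment is enough. For $n=3$ this case has the same set of coherent assessments on the seven conjunctions as the logically independent case (\cite[Section 8]{GiSa19}). Theorem~\ref{THM:EXACT} separates the two cases: one needs a single assessment and the other needs seven.
\end{remark}

\section{Sequential Procedures with $2^n-2$ Steps}\label{SEC:SEQ}
Theorem~\ref{THM:EXACT} does not exclude that a shorter procedure gives an excellent approximation. We now show that, for relative error, it gives no guarantee at all.

\begin{definition}
A \emph{procedure of length $q$} is a deterministic rule which, for $j=1,\ldots,q$, selects a conditional random quantity $X_j|K_j$ as a function of the answers $\mu_1,\ldots,\mu_{j-1}$. Under the weight $m$ it then receives the answer $\mu_j=m(X_jK_j)/m(K_j)$.
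\end{definition}
The answers are exact, and the rule need not be continuous or computable. Definition~\ref{DEF:CONJ} is a procedure of length $2^n-1$ whose last answer is $z(m)$.

We also consider the iterated conditional $A|\C_n$ of \cite[Section 9.3]{GiSa19}, for the event $A=\bigwedge_{i=1}^nE_iH_i$. Since $\C_n\wedge(A|\Omega)=A$, the compound prevision theorem given there yields
\begin{equation}\label{EQ:ITER}
\prev(A|\C_n)=P(A)/\prev(\C_n)
\end{equation}
under every weight.

\begin{theorem}\label{THM:SEQ}
Assume logical independence, $n\geq2$, and $0<\eps<1/2$. For every procedure of length at most $2^n-2$ there are two weights $m,m'$ which produce the same questions and the same answers, and such that:
\begin{enumerate}
\item[(i)] $z(m)<\eps\,z(m')$;
\item[(ii)] $\prev(A|\C_n)>1-\eps$ under $m$, while $\prev(A|\C_n)<\eps$ under $m'$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{APP:SEQ}.
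\end{proof}

\begin{remark}
The proof uses weights for which $z(m)$ is nearly proportional to $1+\sum_Ua_Ub_U$, with one pair of free parameters for each of the $2^n-2$ nonempty proper subsets $U$ of $J_n$. Each answer can be made constant at the cost of one pair. The product of the last pair can still be made very small or very large after the last answer.
\end{remark}

\section{Fixed Families and Fr\'echet-Hoeffding Bounds}\label{SEC:FIXED}
The bounds (\ref{EQ:FH}) use a family fixed in advance, namely the $n$ conjuncts. One may hope to narrow them by adding quasi conjunctions, probabilities of conditioning events, or any other conditional random quantities. The next result shows how many are required.

\begin{theorem}\label{THM:FIXED}
Assume logical independence and fix $\eps_0\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $\eps_0$, such that the following holds for $n\geq n_0$, $2^{-n}\leq\eps\leq\eps_0$, and $r=\log_2(1/\eps)$.
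\begin{enumerate}
\item[(i)] For every family $\G$ of at most $2^{c\sqrt{nr}}$ conditional random quantities there is a weight $m$ such that $\Pi(\G,m)$ contains an interval of length greater than $\eps$.
\item[(ii)] There is a family of at most $2^{C\sqrt{nr}}$ conditional events such that, for every coherent assessment on it, any two coherent extensions to $\C_n$ differ by at most $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{APP:FIXED}.
\end{proof}
Assertion (ii) includes the assessments in which some conditioning events have probability zero.

\begin{corollary}\label{COR:FH}
Assume logical independence. For each $\eps\in(0,1/2)$ there is $c>0$ such that, for large $n$, every family $\G$ of at most $2^{c\sqrt n}$ conditional random quantities has a coherent assessment for which each $z\in[\eps,1-\eps]$ is a coherent extension to $\C_n$. If $\G$ contains $E_1|H_1,\ldots,E_n|H_n$, this assessment improves neither bound in (\ref{EQ:FH}) by more than $\eps$.
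\end{corollary}
\begin{proof}
Apply Theorem~\ref{THM:FIXED}(i) with $1-\eps$ in place of both $\eps$ and $\eps_0$. A subinterval of $[0,1]$ of length greater than $1-\eps$ contains $[\eps,1-\eps]$, and both bounds in (\ref{EQ:FH}) lie in $[0,1]$.
\end{proof}

\section{Additive Error for Sequential Procedures}\label{SEC:ADD}
In Theorem~\ref{THM:FIXED}(i) the weight is chosen after the family. In the next result it is chosen first.

\begin{theorem}\label{THM:ADD}
Assume logical independence. Let $k\geq1$ be an integer and $\eps_k=(16\,(8k+1)!)^{-2}$. For every $n$ sufficiently large in terms of $k$ there is a weight $m$ such that, for every family $\G$ of at most $n^k$ conditional random quantities, $\Pi(\G,m)$ contains an interval of length $\eps_k$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{APP:ADD}.
\end{proof}
We may take for $\G$ the questions which a procedure asks under $m$. Hence, whatever the function $f$ and the constant $C$, procedures of length $f(\eps)n^C$ cannot guarantee additive error $\eps$ for all $n$ and $\eps$.

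\begin{remark}
Here it is essential that procedures are deterministic, as one sees by simulating the model of repeated trials of \cite{vF76}. Start from $S=J_n$. Draw a constituent from $P(\cdot\,|H_S)$ one basic event at a time, which takes at most $2n$ conditional probabilities. If a conjunct with index in $S$ is false, return $0$. Otherwise replace $S$ by the set of its void indices and repeat, returning $1$ when $S$ is empty. By (\ref{EQ:REC}) the result has mean $z(m)$. By Chebyshev's inequality, $2n^2\lceil\eps^{-2}\rceil$ randomly chosen questions give error at most $\eps$ with probability at least $3/4$.
\end{remark}

\section{Conclusions}\label{SEC:CONC}
We showed that, under logical independence, the $2^n-1$ steps of the progressive definition of conjunction are all necessary, even if arbitrary conditional random quantities may be assessed. With one step fewer a deterministic procedure has no guarantee on the relative error, and it may leave the prevision of an iterated conditional almost anywhere in $[0,1]$. For families fixed in advance, additive precision $\eps$ costs $2^{\Theta(\sqrt{n\log(1/\eps)})}$ assessments in the range of Theorem~\ref{THM:FIXED}.

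We have not found the exact cost of a constant additive error for sequential procedures. Theorem~\ref{THM:ADD} gives a polynomial lower bound whose degree tends to infinity as $\eps\to0$, while Theorem~\ref{THM:FIXED} gives the upper bound $2^{O(\sqrt n)}$. It also remains to describe how the number of assessments depends on the logical relations among the basic events.

\appendix
\section{Appendix}\label{SEC:APP}

\subsection{Proof of Theorem \ref{THM:SEQ}}\label{APP:SEQ}
For $N\geq1$ and $L\geq1$ we set
\[
\mathcal B_N(L)=\{(w_{-N},\ldots,w_N):\ w_0=1,\ 1/L\leq w_j\leq L\text{ for all }j\},\qquad
\Phi(w)=\sum_{j=1}^Nw_jw_{-j}.
\]
A \emph{quotient} on $\mathcal B_N(L)$ is a function $\phi/\psi$, where $\phi,\psi$ are linear forms and $\psi>0$ on $\mathcal B_N(L)$. The substitution $w_j=t^jy_j$ leaves $\Phi$ unchanged. The essential point in the next two lemmas is that $L$ does not depend on the quotients.

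\begin{lemma}\label{LEM:ONE}
For all $N\geq1$ and $M\geq1$ there is $L\geq1$ with the following property. For every quotient $f$ on $\mathcal B_N(L)$ there are $t>0$, indices $k\neq0$ and $l\neq k$, and a linear form $g$ in the variables $y_j$, $j\neq k$, such that on the set
\[
y_0=1,\qquad 1/M\leq y_j\leq M\ \ (j\neq k),\qquad y_k=g(y)
\]
one has $y_l/2\leq y_k\leq2y_l$, the point $w=(t^jy_j)_j$ belongs to $\mathcal B_N(L)$, and $f(w)$ is constant.
\end{lemma}
\begin{proof}
Set $\delta=1/(8NM^2)$, $s_0=(2N+1)^3$, and $L=2M\delta^{-Ns_0}$. Let $f=\phi/\psi$, with $\phi=\sum\phi_jw_j$ and $\psi=\sum\psi_jw_j$. If $\phi$ and $\psi$ are linearly dependent, then $f$ is constant and we take $t=1$, $k=1$, $l=0$, $g=y_0$. Otherwise the minors $D_{ij}=\phi_i\psi_j-\phi_j\psi_i$ are not all zero.

For distinct indices $i,j,h$ with $D_{ih}\neq0$, consider the number
\begin{equation}\label{EQ:RATIO}
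t^{\,j-i}\,|D_{jh}/D_{ih}|
\end{equation}
at $t=\delta^{-s}$, $s=0,1,\ldots,s_0$. Either it is always zero, or it forms a geometric progression with ratio at most $\delta$ or at least $1/\delta$. So it lies in $(\delta,1]$ for at most one $s$. There are at most $s_0$ triples, hence we can fix one of these values of $t$ for which none of the numbers (\ref{EQ:RATIO}) lies in $(\delta,1]$.

Choose $k\neq l$ which maximize $t^{k+l}|D_{kl}|$, named so that $k\neq0$. With $w_j=t^jy_j$ we have
\[
U=\frac{\psi_l\phi-\phi_l\psi}{t^kD_{kl}}=y_k+\sum_{j\neq k,l}\frac{t^jD_{jl}}{t^kD_{kl}}\,y_j,\qquad
U'=\frac{\psi_k\phi-\phi_k\psi}{t^lD_{lk}}=y_l+\sum_{j\neq k,l}\frac{t^jD_{jk}}{t^lD_{lk}}\,y_j .
\]
By maximality the coefficients in the two sums have absolute value at most $1$. By the choice of $t$ they then have absolute value at most $\delta$. We define $g$ by solving $U=U'$ for $y_k$. On the set in the statement,
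\[
|y_k-y_l|\leq2\delta(2N-1)M\leq\frac1{2M}\leq\frac{y_l}2 .
\]
Thus $y_l/2\leq y_k\leq2y_l$, every $y_j$ lies in $[1/(2M),2M]$, and $w\in\mathcal B_N(L)$. Finally, $U-U'=\lambda\phi-\lambda'\psi$ for constants $\lambda,\lambda'$ which are not both zero. This form vanishes at $w$, where $\psi(w)>0$. Hence $\lambda\neq0$ and $f(w)=\lambda'/\lambda$.
\end{proof}

\begin{lemma}\label{LEM:MANY}
For all $N\geq1$ and $R\geq1$ there is $L=L(N,R)\geq1$ with the following property. Every deterministic rule which successively asks for the values of $N$ quotients at an unknown point of $\mathcal B_N(L)$ receives the same answers at two points $w,w'$ with $\Phi(w)\leq1/R$ and $\Phi(w')\geq R$.
\end{lemma}
\begin{proof}
We argue by induction on $N$.

\emph{Case $N=1$.} Apply Lemma~\ref{LEM:ONE} with $M=2R$. Here $k=\pm1$ and $l\in\{0,-k\}$. If $y_{-k}=1/M$, then $y_l\leq1$, so $y_k\leq2$ and $\Phi\leq1/R$. If $y_{-k}=M$, then $y_l\geq1$, so $y_k\geq1/2$ and $\Phi\geq R$. The answer is the same at both points.

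\emph{Case $N>1$.} Set $L'=L(N-1,2R)$ and $M=4RL'$, and take $L$ from Lemma~\ref{LEM:ONE}. Apply that lemma to the first question. Put $y_{-k}=y_0/M$ and $y_k=g(y)$, and let the other $N-1$ pairs $(y_j,y_{-j})$ vary in $[1/L',L']^2$. Together with $y_0$, and after renumbering, they form a point $\hat y\in\mathcal B_{N-1}(L')$. The point $w$ is a linear function of $\hat y$, and the first answer does not depend on $\hat y$. Moreover $y_l\leq L'$, so that
\[
0<\Phi(w)-\Phi(\hat y)=y_k/M\leq2L'/M=1/(2R).
\]
The remaining questions form a rule which asks for $N-1$ quotients on $\mathcal B_{N-1}(L')$. By induction it receives the same answers at two points with $\Phi(\hat y)\leq1/(2R)$ and $\Phi(\hat y')\geq2R$. The corresponding $w,w'$ are as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:SEQ}]
Set $N=2^n-2$, $R=2/\eps$, and $L=L(N,R)$. We may assume that the procedure has length exactly $N$. Label the $N$ pairs of coordinates of $w\in\mathcal B_N(L)$ as $(a_U,b_U)$, with $\emptyset\neq U\subsetneq J_n$. For $\theta>0$ define the weight $m=m_{\theta,w}$ by
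\[
\begin{array}{ll}
m(\omega(J_n,\emptyset))=1, & m(\omega(\emptyset,\emptyset))=\theta^{n+1},\\[3pt]
m(\omega(\emptyset,U))=\theta^{n-|U|+1}a_U,\qquad & m(\omega(J_n\setminus U,\emptyset))=\theta^{|U|}b_U,
\end{array}
\]
and by $m(\omega)=\theta^{n+2}$ for every other case. The following estimates hold as $\theta\to0$, uniformly for $w\in\mathcal B_N(L)$.

Because of the case in which all conjuncts are false, $m(\Omega)$ and every $m(H_S)$ equal $1+O(\theta)$. A case with $j$ true conjuncts has weight $O(\theta^j)$, and it has weight $O(\theta^{j+1})$ if some conjunct is void. Hence
\begin{equation}\label{EQ:ORDERS}
m(W_{S,\emptyset})=O(\theta^{|S|}),\qquad m(W_{S,V})=O(\theta^{|S|-|V|+1})\quad(V\neq\emptyset).
\end{equation}
More precisely, $m(A)=m(W_{J_n,\emptyset})=\theta^{n+1}(1+O(\theta))$ and, for $\emptyset\neq U\subsetneq J_n$,
\[
m(W_{J_n,U})=\theta^{n-|U|+1}(a_U+O(\theta)),\qquad m(W_{U,\emptyset})=\theta^{|U|}(b_U+O(\theta)).
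\]
These estimates give the terms of (\ref{EQ:CHAIN}) with $r=1$ and $r=2$. By (\ref{EQ:ORDERS}), a term with $r\geq3$ is $O(\theta^{n+r-1})=O(\theta^{n+2})$. Therefore, using also (\ref{EQ:ITER}),
\begin{equation}\label{EQ:ASY}
z(m)=\theta^{n+1}\big(1+\Phi(w)+O(\theta)\big),\qquad\prev(A|\C_n)=\frac1{1+\Phi(w)}+O(\theta).
\end{equation}
If $\Phi(w)\leq1/R$ and $\Phi(w')\geq R$, then
\[
\frac{1+\Phi(w)}{1+\Phi(w')}\leq\frac\eps2,\qquad\frac1{1+\Phi(w)}\geq1-\frac\eps2,\qquad\frac1{1+\Phi(w')}\leq\frac\eps2 .
\]
By the uniformity in (\ref{EQ:ASY}) we can fix $\theta$ so small that (i) and (ii) hold for $m_{\theta,w}$ and $m_{\theta,w'}$, for all such $w,w'$. With $\theta$ fixed, and since $w_0=1$, the weight is a linear function of $w$. So each answer $m(XK)/m(K)$ is a quotient on $\mathcal B_N(L)$. Lemma~\ref{LEM:MANY} provides two such points with the same answers.
\end{proof}

\subsection{Proof of Theorem \ref{THM:FIXED}}\label{APP:FIXED}
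All constants in this proof depend only on $\eps_0$. Note that $\log_2(1/\eps_0)\leq r\leq n$.

\begin{proof}[Proof of (i)]
Let $\G=\{X_1|K_1,\ldots,X_q|K_q\}$, and suppose that no $\Pi(\G,m)$ contains an interval of length greater than $\eps$. Let $Q$ be the space of functions of $F\subseteq J_n$ spanned by the constant $1$ and by the values of $K_j$ and $X_jK_j$ at $\omega(F,\emptyset)$. Its dimension is at most $2q+1$. For $V\subseteq J_n$, let $D_V(F)$ be $1$ if $F\cap V=\emptyset$ and $0$ otherwise.

\emph{Step 1. Every $D_V$ is within $\eps/2$ of $Q$ in the uniform norm.} Suppose that this fails for some $V$, which is then nonempty. By duality there is a function $\sigma$ orthogonal to $Q$, with $\sum_F|\sigma(F)|=2$ and $\sum_F\sigma(F)D_V(F)>\eps$. Since $1\in Q$, its positive and negative parts $p^+,p^-$ are probabilities. The two weights
\[
m^\pm=\one_{\emptyset,V}+\theta\sum_Fp^\pm(F)\,\one_{F,\emptyset}+\theta^2
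\]
agree on each $K_j$ and each $X_jK_j$, so they induce the same assessment on $\G$. The case $\omega(\emptyset,V)$ lies outside $H_V$. Hence (\ref{EQ:REC}) gives $x_V(m^\pm)=\sum_Fp^\pm(F)D_V(F)+O(\theta)$. If $V\neq J_n$, the same case lies in $W_{J_n,V}$, so $z(m^\pm)=x_V(m^\pm)+O(\theta)$; this is trivially true also for $V=J_n$. Thus $z(m^+)-z(m^-)>\eps$ for small $\theta$. By Lemma~\ref{LEM:SEG} this is a contradiction.

\emph{Step 2.} By Step 1, the matrix with entries $1-2D_V(F)$ is within $\eps$ of a matrix of rank at most $2q+1$. Set $t=\lfloor n/4\rfloor$ and identify $\{1,\ldots,2t\}\times\{0,1\}$ with a subset of $J_n$. The sets $F=\{(j,u_j):j\leq2t\}$ and $V=\{(\pi_i,v_i):i\leq t\}$ exhibit $B_t$ as a submatrix. Theorem~\ref{THM:RANK}, with $\eps'=\sqrt\eps$, gives
\[
2q+1\geq\tfrac14(1-\sqrt{\eps_0})^2\;2^{\,d(t,\sqrt\eps/2)-r}.
\]
By Theorem~\ref{THM:DEG} there is $c_1>0$ such that $d(t,\sqrt\eps/2)\geq c_1\sqrt{nr}$ for large $n$ and $r\leq n/8$. Set $c_2=\min\{1/8,c_1^2/4\}$. If $r\leq c_2n$, the exponent above is at least $c_1\sqrt{nr}/2$. If $c_2n<r\leq n$, our supposition holds also with $2^{-c_2n}$ in place of $\eps$, and we obtain an exponent of at least $c_1\sqrt{c_2}\,n/2\geq c_1\sqrt{c_2}\sqrt{nr}/2$. In both cases $q>2^{c\sqrt{nr}}$ for a suitable $c>0$ and large $n$.
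\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1. If $(x_S)$ is coherent, there is a random set $T\subseteq J_n$ with $x_S=\Pr(S\subseteq T)$ for all $S$.} This is known (\cite{GiSa20}); we include a proof by induction on the index set, the empty one being trivial. By coherence there is a probability on $H_{J_n}$ under which each $\C_S$ has mean $x_S$. Draw a case from it, and let $F$ and $V\neq J_n$ be its sets of false and void indices. At this case $\C_S$ equals $x_{S\cap V}$ if $S\cap F=\emptyset$, and $0$ otherwise. So we may take for $T$ the set of true indices together with the random subset of $V$ given by induction.

\emph{Step 2. A polynomial with small coefficients.} Set $d=d(n,\eps/4)$, so that $1\leq d\leq n$. We have $d=O(\sqrt{nr})$, by Theorem~\ref{THM:DEG} if $r\leq n-2$ and trivially otherwise. Let $g$ be a polynomial of degree $d$ with $|g(y_1+\cdots+y_n)-y_1\cdots y_n|\leq\eps/4$ on $\{0,1\}^n$. Write $g(ns)=\sum_lg_ls^l$ and $\Lambda=\sum_l|g_l|$. Newton interpolation at $0,h,\ldots,dh$, where $h=\lfloor n/d\rfloor\geq n/(2d)$, gives
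\[
g(ns)=\sum_{l=0}^d\Delta_l\binom{ns/h}{l}.
\]
Here the finite differences satisfy $|\Delta_l|\leq2^{l+1}$, because $|g|\leq2$ at the nodes. As a polynomial in $s$, the $l$-th binomial has coefficients of total absolute value $\prod_{i<l}(n/h+i)/l!\leq\binom{2d+l-1}{l}\leq8^d$. Hence $\Lambda\leq4\cdot16^d$. (For bounds of this type see also \cite{BoWi17}.)

\emph{Step 3. Few monomials.} We sample monomials as in \cite{BrSm92}. Choose $l$ with probability $|g_l|/\Lambda$, and then independent uniform indices $i_1,\ldots,i_l\in J_n$. For each $y\in\{0,1\}^n$, the quantity $\Lambda\operatorname{sgn}(g_l)y_{i_1}\cdots y_{i_l}$ lies in $[-\Lambda,\Lambda]$ and has mean $g(y_1+\cdots+y_n)$. Take the average of $M=\lceil32(n+1)\Lambda^2/\eps^2\rceil$ independent copies. By Hoeffding's inequality it deviates from its mean by more than $\eps/4$ with probability at most $2e^{-(n+1)}<2^{-n}$. So there are sets $S_1,\ldots,S_M$ of size at most $d$, and real numbers $\lambda_j$, such that
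\[
\Big|\,y_1\cdots y_n-\sum_{j=1}^M\lambda_j\prod_{i\in S_j}y_i\Big|\leq\eps/2\qquad\text{for all }y\in\{0,1\}^n .
\]
Taking for $y$ the indicator of $T$ and averaging, we get $|x_{J_n}-\sum_j\lambda_jx_{S_j}|\leq\eps/2$ for every coherent $(x_S)$.

\emph{Step 4. The family.} Take all the conditional events $W_{S,V}|H_S$ with $V\subsetneq S\subseteq S_j$ for some $j$. There are at most $3^dM=2^{O(\sqrt{nr})}$ of them. Coherence of the subfamily formed by $\C_S$ and the $W_{S,V}|H_S$ gives $x_S=\sum_Vx_VP(W_{S,V}|H_S)$. By induction on $|S|$, an assessment on our family determines every $x_{S_j}$. All its coherent extensions are then within $\eps/2$ of the same number.
\end{proof}

\subsection{Proof of Theorem \ref{THM:ADD}}\label{APP:ADD}
We hide a random Reed--Solomon code in the weight. The second moment estimate is of the kind used for statistical queries (\cite{BFJKMR94}), and a lower bound of a similar form is known for small-bias distributions against DNF formulas (\cite{DETT10}). Since our assessments are exact, we first need a lemma which turns approximate agreement into exact agreement.

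\begin{lemma}\label{LEM:MATCH}
Let $u$ be the uniform probability on a finite set $Y$, and let $Q$ be a space of real functions on $Y$, of dimension $s$, which contains the constants. Let $0<\gamma<1/3$, and let $\nu$ be a random probability on $Y$ such that
\[
\mathbb E\,(\nu(f)-u(f))^2\leq(\gamma/s)^4\,u(f^2)\qquad\text{for every }f:Y\to\mathbb R .
\]
Then some probability $\nu'$ agrees with $u$ on $Q$ and is within total variation distance $3\gamma$ of some realization of $\nu$.
\end{lemma}
\begin{proof}
By Auerbach's lemma, $Q$ has a basis $f_1,\ldots,f_s$ with $u(|f_i|)=1$ such that $|c_i|\leq u(|f|)$ whenever $f=\sum c_if_i$. Let $G$ be the set on which $\sum_i|f_i|\leq s/\gamma$. By Markov's inequality $u(G)\geq1-\gamma$. As $|f_iG|\leq s/\gamma$, the hypothesis gives $\mathbb E\sum_i|\nu(f_iG)-u(f_iG)|\leq\gamma$. Fix a realization for which this sum is at most $\gamma$. Then
\[
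|\nu(fG)-u(fG)|\leq\gamma\,u(|f|)\qquad\text{for all }f\in Q .
\]
In particular $\nu(G)\geq1-2\gamma$, and $\nu(fG)\leq(1+\gamma)u(f)$ for nonnegative $f\in Q$. Let $\nu_0$ be the restriction of $\nu$ to $G$, divided by $1+\gamma$. The functional $u-\nu_0$ is nonnegative on the nonnegative members of $Q$. By Farkas' lemma it agrees on $Q$ with a nonnegative measure $\rho$ on $Y$. Thus $\nu'=\nu_0+\rho$ agrees with $u$ on $Q$, and it is a probability because $1\in Q$. Both $\nu$ and $\nu'$ dominate $\nu_0$, whose mass is at least $(1-2\gamma)/(1+\gamma)\geq1-3\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:ADD}]
Set $d=8k+1$, $\Delta=1/(2\,d!)$, $\gamma=\Delta/24$, and $\theta=\Delta/16$. By Bertrand's postulate choose a prime $p$ with $p^2\leq n\leq4p^2$. We assume $n$ large, so that $p>d+1$. Identify $\mathbb F_p^2$ with a subset of $J_n$. Let $Y$ be the set of all functions $y:\mathbb F_p\to\mathbb F_p$, and let $\Gamma_y\subsetneq J_n$ be the graph of $y$. For a probability $\nu$ on $Y$, let $\kappa(\nu)$ be the probability that two independent draws from $\nu$ have disjoint graphs.

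\emph{Step 1. The weight.} Define
\[
m_\nu=\eta+\sum_{y\in Y}\nu(y)\big(\theta\,\one_{\emptyset,\Gamma_y}+(1-\theta)\,\one_{\Gamma_y,\emptyset}\big).
\]
First take $\eta=0$. Then $m_\nu$ is a probability with $m_\nu(H_i)\geq1-\theta$ for all $i$, and (\ref{EQ:REC}) gives $z(m_\nu)=\theta\sum_y\nu(y)x_{\Gamma_y}(m_\nu)$. The number $x_{\Gamma_y}(m_\nu)$ is the mean of $\C_{\Gamma_y}$ under $m_\nu$. At $\omega(\Gamma_{y'},\emptyset)$ this quantity is $1$ if $\Gamma_y\cap\Gamma_{y'}=\emptyset$ and $0$ otherwise. On the other cases, of total mass $\theta$, it lies in $[0,1]$. Hence $|z(m_\nu)-\theta\kappa(\nu)|\leq\theta^2$. By uniform continuity we can fix $\eta>0$ such that
\begin{equation}\label{EQ:KAPPA}
|z(m_\nu)-\theta\kappa(\nu)|\leq2\theta^2\qquad\text{for every }\nu .
\end{equation}
The weight in the statement is $m=m_u$, where $u$ is uniform on $Y$.

\emph{Step 2. Random codes.} Let $e\in\{d,d+1\}$. For $j\in\mathbb F_p$ choose $a_j\in\mathbb F_p$ and $v_j\in\mathbb F_p\setminus\{0\}$, independently and uniformly. Given these, let $\nu_e$ be the law of the function $j\mapsto a_j+v_jg(j)$, where $g$ is a uniform polynomial over $\mathbb F_p$ of degree less than $e$.

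Consider the characters $\chi_\xi(y)=\exp(2\pi\mathrm i\sum_j\xi_jy(j)/p)$. We have $\nu_e(\chi_\xi)=\chi_\xi(a)$ if $\sum_j\xi_jv_jg(j)=0$ for every such $g$, and $\nu_e(\chi_\xi)=0$ otherwise. Let $\xi\neq0$. If $\xi$ has at most $e$ nonzero entries, the first alternative is impossible, by interpolation. Otherwise fix $e$ positions with $\xi_j\neq0$. Given the other $v_j$, the first alternative determines the $v_j$ in these positions through a Vandermonde system. So it has probability at most $(p-1)^{-e}$. Expand $f$ in characters and average first over $a$, which removes the cross terms. By Parseval's identity,
\begin{equation}\label{EQ:VAR}
\mathbb E\,(\nu_e(f)-u(f))^2\leq(p-1)^{-e}\,u(f^2).
\end{equation}

For every realization, $\kappa(\nu_e)$ equals the probability $\kappa_e$ that $g$ has no root. Any $i$ given points are all roots of $g$ with probability $p^{-\min\{i,e\}}$. So $\kappa_e=\sum_{i=0}^p(-1)^i\binom pi p^{-\min\{i,e\}}$, and
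\[
|\kappa_d-\kappa_{d+1}|=(p^{-d}-p^{-d-1})\,\Big|\sum_{i>d}(-1)^i\binom pi\Big|=\Big(1-\frac1p\Big)p^{-d}\binom{p-1}{d}.
\]
This tends to $1/d!$ as $p\to\infty$, so it is at least $\Delta$ for large $n$.

\emph{Step 3. Exact agreement.} Let $\G$ have at most $n^k$ members $X_j|K_j$. Let $Q$ be the space of functions of $y$ spanned by $1$ and by the values of $K_j$ and $X_jK_j$ at $\omega(\emptyset,\Gamma_y)$ and at $\omega(\Gamma_y,\emptyset)$. Its dimension $s$ is at most $4n^k+1\leq5(4p^2)^k$. Since $d>8k$, for large $n$ we have $(p-1)^d\geq(s/\gamma)^4$. By (\ref{EQ:VAR}) and Lemma~\ref{LEM:MATCH}, for $e=d,d+1$ there is a probability $\nu'_e$ which agrees with $u$ on $Q$ and satisfies $|\kappa(\nu'_e)-\kappa_e|\leq6\gamma=\Delta/4$. The two weights $m_{\nu'_e}$ induce the same assessment on $\G$ as $m$. By (\ref{EQ:KAPPA}) their values of $z$ differ by at least
\[
\theta\Delta/2-4\theta^2=\Delta^2/64=\eps_k .
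\]
Lemma~\ref{LEM:SEG} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{adams75} E.~W. Adams. \emph{The Logic of Conditionals}. Reidel, Dordrecht, 1975.

\bibitem{BFJKMR94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{Proc. STOC}, 1994.

\bibitem{BoWi17} A.~Bogdanov and C.~Williamson. Approximate bounded indistinguishability. In \emph{Proc. ICALP}, 2017.

\bibitem{BrSm92} J.~Bruck and R.~Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. \emph{SIAM Journal on Computing}, 21:33--42, 1992.

\bibitem{BCWZ99} H.~Buhrman, R.~Cleve, R.~de Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{Proc. FOCS}, pages 358--368, 1999.

\bibitem{DETT10} A.~De, O.~Etesami, L.~Trevisan, and M.~Tulsiani. Improved pseudorandom generators for depth 2 circuits. In \emph{Proc. APPROX/RANDOM}, 2010.

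\bibitem{FGGS23} T.~Flaminio, A.~Gilio, L.~Godo, and G.~Sanfilippo. On conditional probabilities and their canonical extensions to Boolean algebras of compound conditionals. \emph{International Journal of Approximate Reasoning}, 159:108943, 2023.

\bibitem{vF76} B.~C. van Fraassen. Probabilities of conditionals. In \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, volume~I. Reidel, Dordrecht, 1976.

\bibitem{FrKa21} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021. arXiv:1506.07212.

\bibitem{GiSa19} A.~Gilio and G.~Sanfilippo. Generalized logical operations among conditional events. \emph{Applied Intelligence}, 49:79--102, 2019. arXiv:1804.10447.

\bibitem{GiSa20} A.~Gilio and G.~Sanfilippo. Algebraic aspects and coherence conditions for conjoined and disjoined conditionals. \emph{International Journal of Approximate Reasoning}, 126:98--123, 2020. arXiv:1909.11996.

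\bibitem{GiSa21} A.~Gilio and G.~Sanfilippo. Compound conditionals, Fr\'echet-Hoeffding bounds, and Frank t-norms. \emph{International Journal of Approximate Reasoning}, 136:168--200, 2021. arXiv:2010.14382.

\bibitem{KLS96} J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16:465--477, 1996.

\bibitem{Kauf09} S.~Kaufmann. Conditionals right and left: probabilities for the whole family. \emph{Journal of Philosophical Logic}, 38:1--53, 2009.

\bibitem{KlSh10} A.~R. Klivans and A.~A. Sherstov. Lower bounds for agnostic learning via approximate rank. \emph{Computational Complexity}, 19:581--604, 2010.

\bibitem{LPS08} N.~Lambert, D.~M. Pennock, and Y.~Shoham. Eliciting properties of probability distributions. In \emph{Proc. ACM Conference on Electronic Commerce}, 2008.

\bibitem{LiNi90} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10:349--365, 1990.

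\bibitem{McGe89} V.~McGee. Conditional probabilities and compounds of conditionals. \emph{Philosophical Review}, 98:485--541, 1989.

\bibitem{Razb03} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izvestiya: Mathematics}, 67(1), 2003.

\bibitem{Sher11} A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40:1969--2000, 2011. arXiv:0906.4291.

\bibitem{deWo08} R.~de Wolf. A note on quantum algorithms and the minimal degree of $\eps$-error polynomials for symmetric functions. arXiv:0802.1816, 2008.
\end{thebibliography}

\end{document}
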